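# How Much Unperturbed Background Can Perturbations Identify?

Claude

*Autonomous unpublished manuscript*

## Abstract

Latent causal models of single-cell screens separate a perturbation-responsive block from a background block that no perturbation touches. Jiang et al. (2026) study a linear Gaussian latent model with a smooth invertible decoder. They state that, given sufficiently varied perturbations, likelihood matching and perfect alignment of paired cells recover a background of any dimension up to an affine map. We show that this fails in general, and we quantify what can be recovered in that model under perfect alignment. With $p$ background variables, $q$ responsive variables and $m$ perturbations, generic parameters make the background affinely identifiable exactly when $p\le mq+1$. This count is fragile. Fix $m$, let $q\ge2$, and match the distributions only to total variation $\varepsilon$. Then every model admits a fit with almost no linearly decodable background once $p\gg\log^{m+1}(1/\varepsilon)$, however large $q$ is. Over all models, the best constant in a Hölder stability bound with a sufficiently small exponent is $\exp\Theta(p^{1/m})$. The lower bound rests on a dimension-free cover of Gaussian quadratic maps, and the matching example is a multiscale tree.

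## 1 Introduction

A perturbation screen acts on a small part of a cell. The other programs form a background that has the same distribution under every condition, although it may shape the cell's response. Representations are often judged by linear probes. It therefore matters whether the data determine this background up to an affine map or only up to an arbitrary change of coordinates.

Identifiability theory offers two relevant tools (see App. A). Interventions give linear identifiability of Gaussian latent variables when every variable is targeted (Buchholz et al., 2023). Paired observations isolate a shared block, up to a nonlinear bijection (von Kügelgen et al., 2021). The theory behind PerturbedVAE (Jiang et al., 2026, Theorem 1) combines the two. Its second conclusion is affine recovery of the background, under a variability condition that needs only $2q$ perturbations and does not involve $p$.

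**Recovery Through Effects (Sec. 3).** Alignment lets us compare conditions at a fixed background state. That comparison depends on the background only through $m$ mean effects, each in $\mathbb R^q$. So at most $mq$ linear functions of the background are visible. Generically, all of them survive the unknown decoder.

**Suppression at Finite Precision (Sec. 4).** A large responsive block might then seem to replace additional perturbations. However, an unknown decoder leaves essentially only the joint law of $m$ likelihood ratios observable. At resolution $\varepsilon$, this law carries $O_m(\log^{m+1}(1/\varepsilon))$ bits about the background, regardless of $q$ and of the strength of the perturbations.

**Contributions.** First, we replace the background conclusion of Jiang et al. with the generic threshold $p\le mq+1$, and we compute the worst-case $R^2$ beyond it (Theorem 1). Second, we prove a finite-precision lower bound for all parameters with $p,q\ge2$ (Theorem 2). Third, we construct models that are stable against all aligned fits, with no bound on the derivatives of the decoders (Theorem 3). For each fixed $m$, the last two results determine the optimal stability constant up to a constant factor in its exponent (Corollary 4).

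## 2 Aligned Fits and Background Recovery

### 2.1 The Generative Model

Write $c\in\mathbb R^p$ for the whitened invariant block $\mathbf z_\iota$ and $s\in\mathbb R^q$ for the responsive block $\mathbf z_\nu$. The conditions are $u=0,\dots,m$, where $u=0$ is the control and $m\ge1$. Jiang et al. posit
$$s=\lambda_{\nu\iota}(u)c+\lambda_{\nu\nu}(u)s+n_\nu,$$
with $\lambda_{\nu\nu}(u)$ strictly lower triangular and with independent Gaussian noise whose means and variances depend on $u$. Acyclicity does not restrict $\lambda_{\nu\iota}(u)$, and we leave it free. Solving for $s$ gives
$$c\sim N(0,I_p),\qquad s\mid c,u\sim N(B_uc+\mu_u,\Sigma_u),\qquad x=g(c,s).\tag{1}$$
Here $\Sigma_u\succ0$, and $g$ is a smooth diffeomorphism onto the data manifold. Conversely, Cholesky factorization puts every model (1) in structural form. Let $P_u$ be the law of $(c,s)$, and let $f_u(\cdot|c)$ be the conditional density of $s$.

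### 2.2 Aligned Fits

A *fit* is a second model of the form (1), with the same $p,q,m$ and the same data manifold. Its quantities carry hats. Its *misfit* $\Delta$ is the largest total variation distance between the true and fitted laws of $x\mid u$.

The alignment assumption of Jiang et al. concerns pairs of cells that share $c$ and have independent responsive noise. It requires their fitted backgrounds to agree almost surely. By continuity and full support, this means that
$$h:=\hat g^{-1}\circ g\quad\text{has the form}\quad h(c,s)=(\phi(c),\psi(c,s)).$$
We call such a fit *aligned*, and write $\hat c=\phi(c)$.

The Jacobian of $h$ is block triangular, so $\phi$ is a surjective local diffeomorphism. Each set $\phi^{-1}(\hat c)\times\mathbb R^q=h^{-1}(\{\hat c\}\times\mathbb R^q)$ is connected. Hence $\phi$ and all $\psi(c,\cdot)$ are diffeomorphisms.

Let $\tilde f_u(\cdot|c)$ be the pull-back of $\hat f_u(\cdot|\hat c)$ by $\psi(c,\cdot)$. The background marginals are within $\Delta$, so the triangle inequality gives
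$$\mathbb E\,\|f_u(\cdot|c)-\tilde f_u(\cdot|c)\|_1\le4\Delta.\tag{2}$$
In particular, an aligned fit also matches the joint law of a pair of cells to within $5\Delta$. If $\sum_ut_u=1$ and $\operatorname{Re}t_u\ge0$, a change of variables gives
$$\int\prod_u\tilde f_u(s|c)^{t_u}\,ds=\int\prod_u\hat f_u(s|\hat c)^{t_u}\,ds.\tag{3}$$

### 2.3 Measuring Recovery

With $F$ ranging over affine maps, define
$$R^2=1-\inf_F\mathbb E\,\frac{|c-F(\hat c)|^2}{p},\qquad \mathrm{Err}=\inf_F\mathbb E\min\Big\{1,\frac{|c-F(\hat c)|^2}{p}\Big\}.$$
We use the clipped error when $\Delta>0$, because total variation does not control tails. Always $\mathrm{Err}\le1-R^2$.

Throughout, $C$ is an absolute constant and $C_m\ge1$ depends only on $m$. Both may change between occurrences.

## 3 A Sharp Threshold Under Exact Matching

Let $V\subseteq\mathbb R^p$ be the span of the rows of all $B_u-B_0$. Put $r=\dim V$, so that $r\le mq$.

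**Theorem 1 (Exact Recovery).** *Consider a model (1) and its aligned fits with $\Delta=0$.*

1. ***Impossibility.** If $r\le p-2$, there are such fits with the true latent parameters and with $R^2$ arbitrarily close to $r/p$.*
2. ***Identifiability.** Suppose that, for each $u\ge1$, the eigenvalues of $\Sigma_0^{-1}\Sigma_u$ are distinct and different from $1$. Then every such fit has $R^2\ge r/p$. If also $r\ge p-1$, then $\phi$ is affine.*

*Consequently, outside a Lebesgue-null set of latent parameters, the background is affinely identifiable if and only if $p\le mq+1$. Beyond that threshold, the infimum of $R^2$ is $mq/p$.*

*Proof.* See App. D. ∎

**Discussion.** Part 1 contradicts the second conclusion of Theorem 1 of Jiang et al. Take $p=4$, $q=1$ and $m=2$, with no edges inside the background and $\lambda_{\nu\iota}(0)=0$. Let the three noise laws be $N(0,1)$, $N(1,1)$ and $N(0,2)$. Their assumptions (i)–(iv) hold for the model and for the fit, yet $r\le p-2$.

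The step that fails is their lemma on linear block identifiability of $\mathbf n_\iota$. Its proof treats every smooth bijection between Gaussian vectors as affine. With $2q$ perturbations, the conclusion fails for all parameters once $p\ge2q^2+2$. In the other direction, Part 2 shows that one generic perturbation suffices when $p\le q+1$.

**Sparse Perturbations.** We have
$$(I-\lambda_{\nu\nu}(u))(B_u-B_0)=\lambda_{\nu\iota}(u)-\lambda_{\nu\iota}(0)+(\lambda_{\nu\nu}(u)-\lambda_{\nu\nu}(0))B_0.$$
So each perturbation adds to $r$ at most the number of mechanisms it changes. A single-target screen therefore needs $m\ge p-1$.

## 4 Matching Bounds Under Approximate Matching

**Theorem 2 (Background Suppression).** *Let $p,q\ge2$ and $0<\varepsilon\le1/e$, and set*
$$H=\big(C_m\log(1/\varepsilon)\big)^{m+1},$$
*where $C_m$ is a suitable polynomial in $m$. Every model (1) has an aligned fit with the true latent parameters such that $\Delta\le\varepsilon$ and*
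$$\mathrm{Err}\ \ge\ \max\Big\{\tfrac1{22}e^{-2H/p},\ \ 1-4\sqrt{H/p}\Big\}.$$

*Proof.* See App. E. ∎

**Theorem 3 (A Stable Family).** *For each $m$ there is $\gamma_m>0$ with the following property. For every $p$ and every $q\ge2^{m+2}p$, there are latent parameters with $\frac23I\preceq\Sigma_u\preceq2I$ such that, for every decoder $g$ and every aligned fit,*
$$\mathrm{Err}\le\exp(C_mp^{1/m})\,\Delta^{\gamma_m}.$$

*Proof.* See App. F. ∎

**Corollary 4 (Optimal Stability).** *Fix $m$ and $0<\gamma\le\gamma_m$, and allow all models (1) with any $q\ge2$.*

1. *Let $\kappa(p)$ be the infimum of the constants $\kappa$ such that some model with $p$ background variables satisfies $\mathrm{Err}\le\kappa\Delta^\gamma$ for all aligned fits. Then $\log\kappa(p)=\Theta(p^{1/m})$ as $p\to\infty$.*
2. *As $\varepsilon\to0$, the largest $p$ for which some model forces $\mathrm{Err}\le\varepsilon^{\gamma/2}$ on all aligned fits with $\Delta\le\varepsilon$ is $\Theta(\log^m(1/\varepsilon))$.*

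*The implied constants depend only on $m$ and $\gamma$.*

*Proof.* Theorem 3 gives achievability in both parts. For the converses, write $L=\log(1/\varepsilon)$. In Part 1, choose $L=\Theta(p^{1/m})$ so that $2H/p=\gamma L/2$. Theorem 2 then gives $\kappa\ge e^{\gamma L/2}/22$. In Part 2, Theorem 2 forces $2H/p\ge\gamma L/2-\log22$, so $p=O(L^m)$. ∎

**Discussion.** Under exact matching, $m$ and $q$ enter only through their product. At finite precision they are not interchangeable. With one generic perturbation and $q\ge p$, the background is identifiable, but its stability constant is at least exponential in $p$.

Theorem 2 also bounds sample sizes. Fix $m$, let $p$ be large, and take $H=p/64$. Every model with $q\ge2$ then has a rival with $\mathrm{Err}\ge1/2$, and distinguishing the two takes $\exp\Omega(p^{1/(m+1)})$ pairs of cells. Finally, since $C_m$ is polynomial, forcing $\mathrm{Err}\le1/2$ at tolerance $p^{-O(1)}$ requires $m=\Omega(\log p/\log\log p)$, however large $q$ is.

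## 5 Conclusion

In the linear Gaussian model with perfect alignment, perturbations can linearize variables they never touch. Generically, the background is affinely identifiable up to dimension $mq+1$ and no further. For fixed $m$, the largest background that can be recovered to a small power of the misfit has dimension of order $\log^m(1/\varepsilon)$. A larger responsive block cannot raise this limit, whereas each further perturbation raises its exponent by one.

## References

- Acartürk, E., Kulkarni, P., Datta, P., Shanmugam, K., Varıcı, B., Tajer, A. (2026). Block disentanglement in CRL: Bridging identifiability and visual state estimation. arXiv:2610.06809.
- Brenier, Y., Gangbo, W. (2003). $L^p$ approximation of maps by diffeomorphisms. *Calc. Var. PDE* 16.
- Buchholz, S., Rajendran, G., Rosenfeld, E., Aragam, B., Schölkopf, B., Ravikumar, P. (2023). Learning linear causal representations from interventions under general nonlinear mixing. *NeurIPS*.
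- Carbery, A., Wright, J. (2001). Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Math. Res. Lett.* 8.
- Diakonikolas, I., Kane, D., Stewart, A. (2016). The Fourier transform of Poisson multinomial distributions and its algorithmic applications. *STOC*.
- Hua, R., Liu, Z., Zhao, Z., Zheng, Y. (2026). SplitJEPA: Learning invariant and variant latent worlds without reconstruction. arXiv:2610.12349.
- Hyvärinen, A., Pajunen, P. (1999). Nonlinear independent component analysis: Existence and uniqueness results. *Neural Networks* 12.
- Jiang, W., Liu, Y., Cai, Y., Gao, E., Dong, J., Abbasnejad, E., Yao, L., Shi, J. Q. (2026). What makes a representation good for single-cell perturbation prediction? *ICML*. arXiv:2605.19343.
- Lee, I., Jin, T., Aragam, B. (2026). Beyond identifiability: Learning causal representations with few environments and finite samples. arXiv:2603.25796.
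- Liu, Y., et al. (2026). Identifying weight-variant latent causal models. *JMLR* 27.
- Mandache, N. (2001). Exponential instability in an inverse problem for the Schrödinger equation. *Inverse Problems* 17.
- Nualart, D., Peccati, G. (2005). Central limit theorems for sequences of multiple stochastic integrals. *Ann. Probab.* 33.
- Ranga Rao, R. (1962). Relations between weak and uniform convergence of measures with applications. *Ann. Math. Statist.* 33.
- Torgersen, E. (1991). *Comparison of Statistical Experiments*. Cambridge University Press.
- von Kügelgen, J., et al. (2021). Self-supervised learning with data augmentations provably isolates content from style. *NeurIPS*.

# Appendix

## A Related Work

**Interventional Identifiability.** Model (1) is a weight-variant model in the sense of Liu et al. (2026). For $d$ Gaussian latent variables and unpaired data, Buchholz et al. (2023) obtain linear identifiability from one intervention per node, and show that $d-2$ interventions do not suffice. Multi-node designs can lower the count to $O(\log d)$ in other models (Lee et al., 2026). Acartürk et al. (2026) identify an intervened block that has no parents outside itself. Our subject is the unperturbed parents that this last assumption excludes.

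**Recovering Shared Blocks.** Von Kügelgen et al. (2021) identify shared content up to a nonlinear bijection. Hua et al. (2026) recover an invariant block up to an isometry, using additional pairs from stationary Gaussian dynamics that move the whole latent state. Here the background never moves.

**Origins of the Techniques.** Radius-dependent rotations are a standard obstruction in nonlinear ICA (Hyvärinen and Pajunen, 1999). The integral in (3) is the Hellinger transform, and the posterior law in Lemma 3 is Blackwell's standard measure (Torgersen, 1991). Diakonikolas et al. (2016) build covers of Poisson multinomial laws from their Fourier transforms, and Lemma 2 is in that spirit. Deriving instability from an entropy bound follows Mandache (2001). Approximating couplings by smoothed permutations of cubes follows Brenier and Gangbo (2003). The last step of App. F uses the fourth-cumulant computation familiar from Nualart and Peccati (2005). The ingredients we believe to be new are the use of a determinant to remove all dependence on $q$ in Lemma 2, and the tree in Lemma 4.

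## B Limitations

We assume pairs of cells with exactly equal backgrounds, which destructive assays do not supply. We also allow all smooth invertible decoders, as Jiang et al. do. The decoders built for Theorem 2 may have very large derivatives, so the theorem need not hold for regularized classes.

Corollary 4 is sharp for fixed $m$, and we have not optimized $\gamma_m$. If the target error is a constant, our bounds place the largest recoverable $p$ between orders $\log^m(1/\varepsilon)$ and $\log^{m+1}(1/\varepsilon)$. We do not close that gap. We make no claim about component-wise recovery of the responsive block or about the empirical accuracy of PerturbedVAE.

## C Lemmas

We use three known facts. Let $Z$ be a standard Gaussian vector of any dimension.

- **(F1)** A nonzero polynomial $Y$ of degree at most two in $Z$ satisfies $\Pr(|Y|\le a)\le C\sqrt{a/\|Y\|_2}$ (Carbery and Wright, 2001). It also satisfies $\|Y\|_8\le7\|Y\|_2$ (hypercontractivity).
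- **(F2)** Weak convergence to an absolutely continuous law on $\mathbb R^d$ is uniform over measurable convex sets (Ranga Rao, 1962).
- **(F3)** In $\mathbb R^p$, $\Pr(|Z-y|^2\le\delta p)\le(\delta e^{1-\delta})^{p/2}$ for all $y$ and $0<\delta\le1$ (Anderson's inequality and the Chernoff bound).

In Lemmas 2 and 3, every $C_m$ is bounded by a polynomial in $m$.

**Lemma 1 (Clearing the Resolvent).** *Let $X$ be a complex $q\times q$ matrix. Both $|\det(I+X^2)|$ and the operator norm of the matrix polynomial $\det(I+X^2)(I-iX)^{-1}$ are at most $2\det(I+X^*X)$.*

*Proof.* The matrix $\mathcal M=\begin{pmatrix}I&-X\\X&I\end{pmatrix}$ is unitarily similar to $\operatorname{diag}(I+iX,I-iX)$. So it suffices to bound $|\det\mathcal M|$ and $\|\operatorname{adj}\mathcal M\|$.

Let $S$ be block diagonal with both blocks equal to $(I+X^*X)^{1/2}$. Then $\mathcal N=\mathcal MS^{-1}$ has unit columns, so its $2q$ squared singular values sum to $2q$. The AM–GM inequality gives $|\det\mathcal N|\le1$ and $\|\operatorname{adj}\mathcal N\|\le\sqrt e$. Since $S\succeq I$, we have $\|\operatorname{adj}S\|\le\det S=\det(I+X^*X)$. Multiplying the bounds proves the lemma. ∎

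**Lemma 2 (A Dimension-Free Cover).** *Fix $M\ge3$ and real symmetric $q\times q$ matrices $A_1,\dots,A_k$, with $k\le m$. Consider all random vectors $Y$ of the form*
$$Y_u=\tfrac12(Z^\top A_uZ-\operatorname{tr}A_u)+b_u^\top Z+a_u,\qquad \max_u\|Y_u\|_2\le M.$$
*They can be split into at most $\exp((C_m\log M)^{m+1})$ classes with the following property. Within a class, $|\mathbb Ef(Y)-\mathbb Ef(Y')|\le1/M$ for every $1$-Lipschitz $f$ with $|f|\le1$.*

*Proof.* **Step 1: The relevant frequencies.** Write $A(\xi)=\sum\xi_uA_u$, and define $a(\xi)$ and $b(\xi)$ likewise. Put
$$D(\xi)=\det(I+A(\xi)^2),\qquad G(\xi)=ia(\xi)-\tfrac12b(\xi)^\top(I-iA(\xi))^{-1}b(\xi).$$
The characteristic function $\varphi$ of $Y$ is $e^{G}$ times a factor of modulus $D^{-1/4}$ that depends only on the $A_u$. For real $\xi$ we have $D\ge1$ and $\operatorname{Re}G\le0$. Hence
$$|\varphi-\varphi'|\le\min\{2D^{-1/4},\ |DG-DG'|\}.\tag{4}$$

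Let $R\ge\log M$, and let $\Omega=\{\xi\in\mathbb R^k:|\xi|_1\le e^R,\ D(\xi)\le e^{4R}\}$. This is a compact neighbourhood of $0$. Choose $\xi^1,\dots,\xi^k\in\Omega$ to maximize $|\det(\xi^1,\dots,\xi^k)|$. By Cramer's rule, every point of $\Omega$ equals $\xi(w)=\sum_jw_j\xi^j$ for some $w\in[-1,1]^k$.

**Step 2: Growth in the complex domain.** Let $w\in\mathbb C^k$ with $|w|_\infty\le2$. Put $X=A(\xi(w))$ and $X_j=A(\xi^j)$. By Cauchy–Schwarz, $X^*X\preceq4k\sum_jX_j^2$. The function $P\mapsto\log\det(I+P)$ is monotone and subadditive on positive semidefinite matrices. Therefore
$$\log\det(I+X^*X)\le4k\sum_j\log D(\xi^j)\le16k^2R.$$
Also $|a_u|,|b_u|\le M$, so $|a(\xi(w))|$ and $|b(\xi(w))|$ are at most $2ke^{2R}$. By Lemma 1, $DG$ is a polynomial in $w$ that is bounded by $e^{C_mR}$ on this polydisc.

**Step 3: Quantization.** By Cauchy's estimate, the coefficient of $w^\alpha$ in $DG$ has modulus at most $e^{C_mR}2^{-|\alpha|}$. For some integer $n\le C_mR$, the terms with $\max_j\alpha_j\ge n$ therefore contribute at most $e^{-R}$ on $[-1,1]^k$.

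Classify $Y$ by rounding the real and imaginary parts of the other $n^k$ coefficients to multiples of $e^{-R}n^{-k}$. This gives at most $\exp((C_mR)^{m+1})$ classes. Within a class, $|DG-DG'|\le4e^{-R}$ on $\Omega$. By (4), $|\varphi-\varphi'|\le4e^{-R}$ whenever $|\xi|_1\le e^R$.

**Step 4: Smoothing.** Add independent $N(0,\sigma^2I_k)$ noise to $Y$ and $Y'$, with $\sigma=1/(8mM)$. Each expectation of $f$ changes by at most $1/(8M)$.

By Fourier inversion, the smoothed densities differ pointwise by at most $\sigma^{-k}\,\mathbb E|\varphi-\varphi'|(\zeta/\sigma)$, where $\zeta\sim N(0,I_k)$. Markov's inequality for $|\zeta|_1$ bounds this by $6m\sigma^{-k-1}e^{-R}$. By Chebyshev's inequality, each smoothed vector leaves $[-4mM^2,4mM^2]^k$ with probability at most $1/(8M)$. Thus
$$|\mathbb Ef(Y)-\mathbb Ef(Y')|\le\frac1{2M}+(8mM^2)^k\,6m\sigma^{-k-1}e^{-R}.$$
Taking $R=C_m\log M$ finishes the proof. ∎

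Let $\pi_u(c,s)=f_u(s|c)/\sum_vf_v(s|c)$ be the posterior probability of condition $u$. Let $\sigma_c$ be the law of the vector $\pi(c,s)$ when $s$ is drawn from the equal mixture of the $f_v(\cdot|c)$. We use the Wasserstein distance $W_1$ with $\ell^1$ cost.

**Lemma 3 (Few Distinguishable Backgrounds).** *For every model (1) and every $0<\varepsilon\le1/e$, the space $\mathbb R^p$ splits into at most $\exp((C_m\log(1/\varepsilon))^{m+1})$ classes, within each of which $W_1(\sigma_c,\sigma_{c'})\le\varepsilon$.*

*Proof.* It suffices to treat each mixture component $v$ and intersect the $m+1$ partitions. Write $s=B_vc+\mu_v+\Sigma_v^{1/2}Z$. Then $Y_u=\log(f_u/f_v)$ is a quadratic polynomial in $Z$ whose quadratic part does not depend on $c$. Moreover, $\pi$ is the softmax of $Y$.

Call $u$ *far* if $\|Y_u\|_2>M$. Note that $v$ is never far. We have $\pi_u\le\min\{1,e^{Y_u}\}$ and $\mathbb Ee^{Y_u}=1$. So, by (F1), a far $u$ satisfies
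$$\mathbb E\pi_u\le\frac1M+\Pr(|Y_u|\le\log M)+\Pr(Y_u>\log M)\le C\sqrt{\frac{\log M}{M}}.$$
Setting the far coordinates to zero and renormalizing moves $\pi$ by twice their sum.

Classify $c$ by its set of far indices and by the class, from Lemma 2, of the remaining $Y_u$ with $u\ne v$. Softmax is $1$-Lipschitz from $\ell^2$ to $\ell^1$, and the simplex has diameter $2$. By Kantorovich duality, two posterior laws in one class are within $1/M+Cm\sqrt{\log M/M}$. Take $M=(Cm/\varepsilon)^3$. ∎

The next lemma produces about $n^m$ independent Taylor coefficients from matrices of squared Frobenius norm at most $n$. The small norm keeps the Hellinger transform in App. F from becoming too small to observe.

**Lemma 4 (A Multiscale Tree).** *Let $n=2^k$ with $n^m\ge4p$. There are real symmetric matrices $A_1,\dots,A_m$ of size $n^m$, a unit vector $e_0$, and an $n^m\times p$ matrix $W$ with orthonormal columns, with the following properties. Write $A(\xi)=\sum\xi_uA_u$ and $\Gamma(\xi)=(I-A(\xi))^{-1}$.*

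1. *For complex $|\xi|_\infty\le1$, we have $\|A(\xi)\|\le\frac12$ and $|\log\det(I-A(\xi))|\le n$.*
2. *The functions $e_0^\top\Gamma e_0$, $W^\top\Gamma W$ and $\log\det(I-A)$ are even in $\xi$.*
3. *Let $O=\{\beta\in\{0,\dots,n-1\}^m:|\beta|\text{ is odd}\}$. For all $c\in\mathbb R^p$, the coefficients of $\xi^\beta$ in $e_0^\top\Gamma(\xi)Wc$, for $\beta\in O$, form a vector of norm at least $e^{-C_mn}|c|$.*

*Proof.* **Step 1: The tree.** Index the standard basis $e_\alpha$ by $\alpha\in\{0,\dots,n-1\}^m$. For $\alpha\ne0$, let $u(\alpha)$ be the first coordinate of least 2-adic valuation, where $0$ has valuation $\infty$. The parent $\alpha^-$ is obtained by lowering that coordinate by one.

The *level* $\ell(\alpha)$ is the largest $\ell\le k$ such that $2^\ell$ divides all the other coordinates. Set
$$\rho_\alpha=\frac{2^{-m(k-\ell(\alpha))}}{4m},\qquad A_u=\sum_{\alpha:\,u(\alpha)=u}\rho_\alpha\big(e_\alpha e_{\alpha^-}^\top+e_{\alpha^-}e_\alpha^\top\big).$$

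**Step 2: Norms.** Each vertex meets at most two edges in direction $u$, so $\|A_u\|\le1/(2m)$. At most $mn2^{(m-1)(k-\ell)}$ vertices have level $\ell$. Hence $\|A(\xi)\|_F^2\le2\sum\rho_\alpha^2\le n$ for $|\xi|_\infty\le1$. Since $A(\xi)$ has trace zero,
$$|\log\det(I-A(\xi))|\le\sum_{j\ge2}\frac{|\operatorname{tr}A(\xi)^j|}{j}\le\|A(\xi)\|_F^2.$$
This proves Property 1.

**Step 3: Path weights.** Levels never decrease along a path to the root, because each step leaves unchanged $m-1$ coordinates that are divisible by $2^{\ell(\alpha)}$.

For $\ell<k$, a step of level at most $\ell$ lowers a coordinate not divisible by $2^{\ell+1}$. It therefore lowers $\sum_u(\alpha_u\bmod2^{\ell+1})$ by one. These steps come first on the path, so there are at most $m2^{\ell+1}$ of them. The same bound holds trivially for $\ell=k$. Thus the product $w_\alpha$ of the weights on the path from $\alpha$ satisfies
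$$\log(1/w_\alpha)\le\sum_{\ell=0}^km2^{\ell+1}\big(\log(4m)+m(k-\ell)\log2\big)\le C_mn.$$

**Step 4: A well-conditioned subspace.** Expanding $\Gamma$ over walks in the tree gives
$$e_0^\top\Gamma(\xi)e_\alpha=w_\alpha\xi^\alpha+\text{terms of higher total degree}.$$
For $\alpha,\beta\in O$, let $T_{\beta\alpha}$ be the coefficient of $\xi^\beta$ in this series. Ordered by degree, $T$ is triangular with diagonal entries $w_\alpha$. Hence $|\det T|\ge e^{-C_mn|O|}$.

Since $\|\Gamma\|\le2$ on the unit torus, Parseval's identity gives $\|T\|\le2$. Let $\varsigma$ be the $p$-th largest singular value of $T$. As $|O|=n^m/2\ge2p$, at least half of the singular values are at most $\varsigma$. So $(\varsigma/2)^{|O|/2}\ge|\det(T/2)|$, which gives $\varsigma\ge e^{-C_mn}$.

Let $W$ consist of the top $p$ right singular vectors of $T$, extended by zero outside $O$. This proves Property 3. Finally, $J=\operatorname{diag}((-1)^{|\alpha|})$ satisfies $JA(\xi)J=A(-\xi)$, $Je_0=e_0$ and $JW=-W$. This proves Property 2. ∎

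## D Proof of Theorem 1

**Step 1: Twisting the invisible directions.** Suppose $d=p-r\ge2$, and write $c=(v,w)\in V\oplus V^\perp$. On $V^\perp$, let $U_1(\theta)$ rotate the coordinate planes $(1,2),(3,4),\dots$ by $\theta$. Let $U_2(\theta)$ rotate the plane $(d-1,d)$ by $2\theta$.

The nonzero frequencies of $U_1$ and $U_2$ differ, so the constant Fourier coefficient of $U=U_1U_2$ is the product of theirs. That of $U_1$ is $0$ or $e_de_d^\top$, and that of $U_2$ has zero last row. So $U$ has no constant term. Define
$$\phi(v,w)=\big(v,U(\omega|w|^2)w\big),\qquad\psi(c,s)=s+B_0(\phi(c)-c).$$

The diffeomorphism $\phi$ rotates each sphere in $w$, so it preserves $N(0,I_p)$. Since $\phi(c)-c\in V^\perp$, we have $\psi(c,s)-B_u\phi(c)=s-B_uc$ for every $u$. Hence $h=(\phi,\psi)$ preserves every $P_u$, and $\hat g=g\circ h^{-1}$ is an exact aligned fit.

For an exact fit, $R^2=\|\mathbb E\,\hat cc^\top\|_F^2/p$. Here that matrix is block diagonal, with blocks $I_r$ and $\mathbb E[|w|^2U(\omega|w|^2)]/d$. The second block tends to zero as $\omega\to\infty$, by the Riemann–Lebesgue lemma. This proves Part 1.

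**Step 2: Reading effects from poles.** Assume the hypothesis of Part 2, and fix $u\ge1$. Choose responsive coordinates in which $\Sigma_0=I$ and $\Sigma_u=\operatorname{diag}(\lambda_j)$. Let $\delta(c)$ be the difference of the two conditional means. For $0<t<1$, Gaussian integration gives
$$-2\log\int f_0^{1-t}f_u^t\,ds=\sum_j\Big[\log\big(t+(1-t)\lambda_j\big)-(1-t)\log\lambda_j+\frac{t(1-t)\,\delta_j(c)^2}{t+(1-t)\lambda_j}\Big].$$
An exact fit has $\tilde f_v=f_v$ everywhere, for all $v$, by continuity. By (3), this expression equals its fitted counterpart at $\phi(c)$.

The derivatives in $t$ are rational functions. An eigenvalue $\lambda_j\ne1$ gives a pole at $\lambda_j/(\lambda_j-1)$, whose residue is the multiplicity of $\lambda_j$. So the fit has the same $q$ simple eigenvalues. The second-order coefficient at that pole is $\delta_j(c)^2$ times a nonzero function of $\lambda_j$. Hence
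$$\hat\delta_j(\phi(c))^2=\delta_j(c)^2\qquad\text{for all }c.$$

If the affine function $\delta_j$ is nonconstant, then $\hat\delta_j\circ\phi=\pm\delta_j$ on each side of its zero hyperplane. Differentiability forces the two signs to agree. As $u$ and $j$ vary, the gradients of the $\delta_j$ span $V$. So the projection $v$ of $c$ onto $V$ is an affine function of $\hat c$, and $R^2\ge r/p$.

**Step 3: The last coordinate.** Both $v$ and $\hat c$ are standard Gaussian. After an orthogonal change of $\hat c$, we therefore have $\phi(v,w)=(v,\chi(v,w))$. If $r=p$, we are done. If $r=p-1$, each $\chi(v,\cdot)$ is a monotone bijection of $\mathbb R$ that preserves $N(0,1)$. So $\chi(v,w)=\pm w$, and continuity makes the sign constant.

Finally, the eigenvalue condition and the equality $r=\min\{p,mq\}$ fail only on proper algebraic sets. This gives the last assertion. ∎

## E Proof of Theorem 2

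Apply Lemma 3 with $\varepsilon'=\varepsilon/(m+1)$, which gives at most $e^H$ classes. Fix a positive $\eta\le\min\{\varepsilon'/6,\ 1/(5\sqrt p)\}$. We will shuffle the background within classes and compensate in the responsive block.

**Step 1: Uniform coordinates.** Map $c$ to $(0,1)^p$ by the Gaussian distribution function. For each $c$, map $s$ to $(0,1)^q$ by the successive conditional distribution functions of the equal mixture of the $f_u(\cdot|c)$. This change of coordinates is a smooth diffeomorphism of aligned form. In the new coordinates, $P_u$ has density $(m+1)\pi_u$.

**Step 2: Matching cubes.** Let $\bar\pi$ be the average of $\pi$ on each product cube $I\times J$ of a cubic grid. Choose the grid so fine that $\int|\pi-\bar\pi|_1\le\eta$.

In each background cube $I$, choose a point $c_I$ at which $\int|\pi-\bar\pi|_1\,ds$ is at most its mean over $I$. Call this value $d_I$, so that the $d_I$ average at most $\eta$. Label $I$ by the class of $c_I$, and let $E_j$ be the union of the cubes with label $j$.

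If $I$ and $I'$ share a label, the laws of $\bar\pi(I,\cdot)$ and $\bar\pi(I',\cdot)$ are within $\varepsilon'+d_I+d_{I'}$ in $W_1$. Each law has one atom of equal mass per cube $J$. By Birkhoff's theorem, some permutation $\tau_{II'}$ of these cubes satisfies
$$\operatorname{mean}_J\,|\bar\pi(I',\tau_{II'}J)-\bar\pi(I,J)|_1\le\varepsilon'+d_I+d_{I'}.\tag{5}$$

**Step 3: A smooth realization.** Subdivide the background cubes into equal smaller cubes $Q$. Take any permutation $Q\mapsto Q'$ that preserves each $E_j$. Shrink every $Q$ and every $J$ slightly about its centre, by a common factor. Do this so that the union $\mathcal U$ of the products of shrunken cubes has volume at least $1-\eta$.

In dimension at least two, a permutation of such disjoint closed cubes by translations extends to the endpoint of a compactly supported smooth isotopy. Indeed, one can contract the cubes, slide them one at a time along paths that avoid the others, and expand them again. Let $\phi$ be such an extension of $Q\mapsto Q'$.

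For $Q\subset I$ with $Q'\subset I'$, let $\Psi^Q_t$ be an isotopy from the identity to an extension of $\tau_{II'}$. Let $\chi_Q$ be a smooth bump with values in $[0,1]$, supported in the interior of $Q$ and equal to $1$ on the shrunken cube. Set $\psi(c,s)=\Psi^Q_{\chi_Q(c)}(s)$ for $c\in Q$.

Then $h=(\phi,\psi)$ is a smooth diffeomorphism that permutes the pieces of $\mathcal U$ by translations. By (5), $\int_{\mathcal U}|\pi\circ h-\pi|_1\le\varepsilon'+4\eta$. Hence
$$\mathrm{TV}(h_*P_u,P_u)\le\tfrac{m+1}2(\varepsilon'+4\eta)+(m+1)\eta\le\varepsilon.$$
Back in the original coordinates, $\hat g=g\circ h^{-1}$ is an aligned fit with the true latent parameters and with $\Delta\le\varepsilon$.

**Step 4: Affine probes fail.** Let $\nu$ be the law of two standard Gaussian vectors that lie in the same $E_j$ and are independent given $j$. It is absolutely continuous.

Refine the subdivision dyadically and let the shrinkage tend to zero. The permutations can be chosen so that the law of $(c,\phi(c))$ converges weakly to $\nu$. Uniformly random permutations within each $E_j$ achieve this in probability, because the number of small cubes sent from one fixed box to another is hypergeometric and concentrates.

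Under $\nu$, condition on the second vector and apply (F3). For every $F$, each label contributes at most $(\delta e^{1-\delta})^{p/2}$ to the probability that $|c-F(\hat c)|^2\le\delta p$. For affine $F$, this event is a convex set. So, by (F2), one of our fits satisfies
$$\Pr\big(|c-F(\hat c)|^2\le\delta p\big)\le e^H(\delta e^{1-\delta})^{p/2}+\eta\tag{6}$$
for all affine $F$ and all $\delta\in(0,1]$ simultaneously.

At $\delta=e^{-2H/p}/(4e)$, the right side of (6) is at most $1/2$. Thus $\mathrm{Err}\ge\delta/2\ge e^{-2H/p}/22$.

For the other bound, use $\delta e^{1-\delta}\le e^{-(1-\delta)^2/2}$ and integrate (6) over $\delta$. Since $H\ge1$,
$$1-\mathrm{Err}\le\eta+\int_0^\infty\min\{1,e^{H-px^2/4}\}\,dx\le\eta+2\sqrt{H/p}+\frac{1.8}{\sqrt p}\le4\sqrt{H/p}.\qquad∎$$

## F Proof of Theorem 3

**Step 1: The model.** Let $n$ be the least power of two with $n^m\ge4p$. Then $n^m\le2^{m+2}p\le q$ and $n\le8p^{1/m}$. Take the objects of Lemma 4, padded with zeros to dimension $q$. Put $y=e_0+Wc/\sqrt p$ and
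$$f_u(s|c)\propto\exp\big(-\tfrac12s^\top\Theta_us+\eta_u^\top s\big),\qquad\Theta_0=I+\sum_{u\ge1}A_u,\qquad\Theta_u=I-A_u\quad(u\ge1).$$
Here $\eta_1=y$, $\eta_0=-y$, and $\eta_u=0$ otherwise. This is a model (1) with the stated covariance bounds.

**Step 2: The background appears in odd coefficients.** Put $\tau=1/(2m+2)$. For $\xi\in\mathbb C^m$ with $|\xi|_\infty\le\tau/2$, set
$$t_0=\frac{1-\sum_u\xi_u}{m+1},\qquad t_u=t_0+\xi_u.$$
Then $\sum t_u=1$, $\operatorname{Re}t_u\ge\tau$ and $|t_u|\le1$. Gaussian integration gives $\int\prod_uf_u^{t_u}\,ds=e^{K(\xi;c)}$, where
$$K=\tfrac12\xi_1^2\,y^\top\Gamma(\xi)y-\tfrac12\log\det(I-A(\xi))-\tfrac12\sum_ut_u\big(\eta_u^\top\Theta_u^{-1}\eta_u-\log\det\Theta_u\big).$$
Property 1 of Lemma 4 yields
$$|K(\xi;c)|\le C_m(n+|c|^2/p).\tag{7}$$

The last sum in $K$ is affine in $\xi$. By Property 2, all terms of odd degree at least three therefore come from $\xi_1^2\,e_0^\top\Gamma(\xi)Wc/\sqrt p$. By Property 3, $c$ is a fixed linear function of the coefficients of $\xi_1^2\xi^\beta$ in $K$, for $\beta\in O$. This linear function has norm at most $e^{C_mn}$.

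For an arbitrary fit, the right side of (3) equals $e^{\hat K(\xi;\hat c)}$, again by Gaussian integration. The matrix $\sum t_u\hat\Sigma_u^{-1}$ has positive definite real part. So $\hat K$ can be taken holomorphic near the polydisc and real for real $\xi$. It is a polynomial of degree at most two in $\hat c$. Applying the same linear function to its coefficients defines a real map $Q(\hat c)$ of degree at most two.

**Step 3: The background is close to $Q(\hat c)$.** Let $\varepsilon\in(0,1]$ with $\varepsilon\ge\Delta$, and put $L=\log(1/\varepsilon)$. We prove the bound with $\varepsilon$ in place of $\Delta$. We may assume that $L/n$ exceeds any chosen constant depending on $m$, since otherwise the claim follows from $\mathrm{Err}\le1$.

For a small $\vartheta=\vartheta(m)>0$, call $c$ *good* if $|c|^2\le\vartheta Lp$ and $\|f_u-\tilde f_u\|_1\le\sqrt\varepsilon$ for all $u$. By (2) and the bound $\mathbb Ee^{|c|^2/(4p)}\le\sqrt2$,
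$$\Pr(c\text{ is not good})\le4(m+1)\sqrt\varepsilon+\sqrt2\,\varepsilon^{\vartheta/4}.$$

For $a,b\ge0$, we have $|a^{t_u}-b^{t_u}|\le\tau^{-1}|a-b|^{\operatorname{Re}t_u}$. Replace the factors $f_u$ by $\tilde f_u$ one at a time, and apply Hölder's inequality with exponents $1/\operatorname{Re}t_u$. With (3), this gives $|e^K-e^{\hat K}|\le C_m\varepsilon^{\tau/2}$ for good $c$.

If $\vartheta$ is small and $L/n$ is large, (7) gives $|K|\le\tau L/4$ for good $c$. Hence
$$|e^{\hat K-K}-1|\le C_m\varepsilon^{\tau/4}\le\tfrac12$$
on the whole polydisc. The difference $\hat K-K$ is continuous and real at $\xi=0$, so it is the principal logarithm of $e^{\hat K-K}$. Thus $|\hat K-K|\le C_m\varepsilon^{\tau/4}$.

We use at most $n^m$ coefficients, each of degree at most $mn+2$. Cauchy's estimate therefore gives $|c-Q(\hat c)|\le e^{C_mn}\varepsilon^{\tau/4}\le\varepsilon^{\tau/8}$ for good $c$.

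Couple $\hat c$ with $Z\sim N(0,I_p)$ so that $\Pr(Z\ne\hat c)\le\varepsilon$. For a sufficiently small $\gamma_m>0$ and sufficiently large $L/n$, the number $\zeta=\varepsilon^{16\gamma_m}$ then satisfies
$$\Pr(|c-Q(Z)|>\zeta)\le\zeta\le\tfrac1{10}.$$

**Step 4: Removing the quadratic part.** Fix a coordinate $i$, and write
$$X=Q_i(Z)=a+b^\top Z+\tfrac12(Z^\top SZ-\operatorname{tr}S)$$
with $S$ symmetric. Since $\Pr(|X|\le3)\ge1/2$, (F1) gives $\|X\|_8\le C$. Hölder's inequality then gives
$$\|X-c_i\|_4\le\zeta+\|X-c_i\|_8\,\zeta^{1/8}\le C\zeta^{1/8}.$$

As $c_i$ is Gaussian, the fourth cumulant of $X$ is at most $C\zeta^{1/8}$. This cumulant equals $3\operatorname{tr}S^4+12\,b^\top S^2b$. So the quadratic part of $X$ has variance
$$\tfrac12\operatorname{tr}S^2\le\tfrac12\sqrt{p\operatorname{tr}S^4}\le C\sqrt p\,\zeta^{1/16}.$$

It follows that $\mathbb E(c_i-a-b^\top Z)^2\le C\sqrt p\,\varepsilon^{\gamma_m}$. Let $F$ collect these $p$ affine functions. Replacing $Z$ by $\hat c$ changes the clipped loss by at most $\varepsilon$, so
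$$\mathrm{Err}\le C\sqrt p\,\varepsilon^{\gamma_m}+\varepsilon\le\exp(C_mp^{1/m})\,\varepsilon^{\gamma_m}.$$
Letting $\varepsilon$ decrease to $\Delta$ completes the proof. ∎
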